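# Longitudinal Data with Gaussian Errors on Compact Analytic Manifolds: Minimax Rates without a Cut Locus Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Existing rates for longitudinal data on Riemannian manifolds assume that trajectories avoid the cut locus of the mean curve and that measurement errors leave the Fréchet mean unchanged. We drop both assumptions. Each of $n$ trajectories has $\beta$ uniformly bounded derivatives and may move anywhere on a compact real-analytic manifold without boundary. It is recorded at $m$ random times with known density, subject to Gaussian (heat kernel) errors of known variance. The Fréchet function is assumed to grow quadratically. For $m\ge\log n$ we show that the minimax rate, under uniform loss, for both the latent mean curve and the latent covariance function is
$$n^{-1/2}+m^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}.$$
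For $m<\log n$ the rate is $(m\log n)^{-1/2}$ on a class of homogeneous spaces that includes spheres, products of circles and $SO(3)$, with $m\ge2$ required for the covariance. Pooling over subjects thus gains only a power of $\log n$ in the worst case. For $\beta=2$, the root-$n$ rate requires order $n^{5/4}(\log n)^{-3/2}$ visits per subject, in place of the familiar $n^{1/4}$.

KEYWORDS: Cut Locus, Deconvolution, Fréchet Mean, Functional Data Analysis, Measurement Error, Phase Transition.

## 1. INTRODUCTION

The analysis of sparse functional data rests on pooling. A few noisy visits say little about one subject, but the visits of many subjects determine the mean and covariance functions at polynomial rates (Yao et al., 2005; Zhang & Wang, 2016). For $n$ real-valued curves of smoothness $\beta$ with $m$ visits each, the optimal rate for the mean is $n^{-1/2}+(nm)^{-\beta/(2\beta+1)}$. It becomes parametric at $m\asymp n^{1/(2\beta)}$ (Cai & Yuan, 2011).

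Dai, Lin & Müller (2018) carried this program over to Riemannian manifolds. They estimated the Fréchet mean curve and the covariance of the log-mapped trajectories, and obtained the Euclidean uniform rates for $\beta=2$. Shao et al. (2022) gave an intrinsic formulation, and Chang & Hu (2026) developed a minimax theory. All three papers keep the data away from the cut locus, by a fixed margin, a convex support, or strong convexity of the squared distance. They also assume that noisy and latent observations have the same Fréchet mean.

On a compact manifold these are substantial restrictions. Every point has a cut locus, and nothing prevents the phase of a circadian rhythm or the orientation of a rigid body from passing through it. Near the cut locus a small measurement error can reverse the logarithm map, so errors no longer average out across subjects. We ask how much pooling can still achieve. There are three contributions.

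(1) For Gaussian errors of known variance, a known design density and a quadratically growing Fréchet function, we find the minimax rate for the latent mean and covariance, including its logarithmic factors. The result holds on every compact real-analytic manifold without boundary when $m\ge\log n$, and for all $m$ on the homogeneous spaces described in (M1) below. The rate does not depend on the dimension of the manifold or of the cut locus.

(2) We construct estimates that attain this rate uniformly in time. They replace each subject by a signed measure, which resolves the latent position, on average, more finely than the subject's own visits could locate it.

(3) We prove that on a compact manifold the logarithm map is Lipschitz in expectation at every Fréchet mean, with a constant that depends only on the manifold (Lemma 5). This inequality takes the place of the cut locus condition.

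Several ideas come from earlier work. The cut locus of a Fréchet mean has probability zero, as shown by Lytchak & Huckemann (2025) following Le & Barden (2014). Lemma 5 is a quantitative form of their first-order argument, and it yields an averaged version of the quadruple inequality used by Schötz (2019). Logarithmic rates are familiar from density deconvolution with one observation per unit (Fan, 1991; Kim & Koo, 2002). Polynomial approximation and moment matching were developed for nonsmooth functionals by Lepski et al. (1999) and Cai & Low (2011), and localized by Han et al. (2018). Tian et al. (2017) and Vinayak et al. (2019) studied populations of binomial parameters, where a transition also occurs at $\log n$ replicates. In our problem the latent state moves between visits, so there are no replicates. We handle this with a sparse tensor expansion in the manner of Smolyak (1963), whose order grows with $n$.

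## 2. METHODOLOGY

### 2.1. Statistical Model

Throughout we assume the following.

**(M0)** $\mathcal M$ is a compact, connected, real-analytic submanifold of $\mathbb R^D$ without boundary, of dimension $d\ge1$, with the induced metric.

Write $d_{\mathcal M}$ for the geodesic distance and $\Delta$ for the Laplace–Beltrami operator. Let $\mathrm{Log}_px\in\mathbb R^D$ be the initial velocity of a minimizing geodesic $[0,1]\to\mathcal M$ from $p$ to $x$, chosen measurably when there are several.

For a random curve $X:[0,1]\to\mathcal M$, put $M(p,t)=\mathbb E\,d^2_{\mathcal M}(p,X(t))$. Fix an integer $\beta\ge1$ and constants $B>0$ and $0<\kappa\le1/4$. The class $\mathcal P$ consists of all laws of $X$ with the following two properties.

**(P1)** Almost surely $X$ is $\beta$ times continuously differentiable, with derivatives of orders $1,\dots,\beta$ bounded in norm by $B$.

**(P2)** For each $t$ there is a point $\mu(t)$ such that $M(p,t)-M(\mu(t),t)\ge\kappa\,d^2_{\mathcal M}(p,\mu(t))$ for all $p\in\mathcal M$.

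Condition (P2) is a quantitative version of the usual uniqueness and Hessian conditions. The targets are those of Dai et al. (2018), namely the mean curve $\mu$ and
$$\Gamma(s,t)=\mathbb E\{L(s)L(t)^{\mathrm T}\},\qquad L(t)=\mathrm{Log}_{\mu(t)}X(t).$$

Let $X_1,\dots,X_n$ be independent copies of $X$. We observe $(T_{ij},Y_{ij})$ for $i\le n$ and $j\le m$, under the following conditions.

**(T0)** The $T_{ij}$ are i.i.d. and independent of the curves. Their density $f$ on $[0,1]$ is known and is bounded away from zero and infinity.

**(E0)** Given the curves and times, the $Y_{ij}$ are independent with densities $\Phi_\sigma(X_i(T_{ij}),\cdot)$. Here $\Phi_\sigma$ is the kernel of $e^{\sigma^2\Delta/2}$, and $\sigma>0$ is fixed and known.

In Euclidean space, (E0) describes additive $N(0,\sigma^2I)$ errors. On a product of circles it coincides with the model $Y_{ij}=\mathrm{Exp}_{\mu(T_{ij})}\{L_i(T_{ij})+\varepsilon_{ij}\}$ of Dai et al. (2018) with isotropic Gaussian $\varepsilon_{ij}$. On a curved manifold the two models differ, because under (E0) the error depends on the subject's position and not on the population mean.

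When $m<\log n$ we also use symmetry. For a matrix $A$, let $\partial_A\varphi(x)$ be the derivative of $\varphi(e^{\theta A}x)$ at $\theta=0$.

**(M1)** $\mathcal M$ is an orbit of a compact connected group $G\subset SO(D)$, and $\Delta=\sum_k\partial_{A_k}^2$ for finitely many $A_k$ in the Lie algebra $\mathfrak g$ of $G$.

This holds for spheres, products of circles and $SO(3)$ in their standard embeddings. It also holds for real and complex projective spaces and Grassmannians, represented by projection matrices.

### 2.2. A Signed Measure for Each Subject

Put $\ell=\log n$. *Case I* means $m\ge\ell$. *Case II* means that $m<\ell$ and (M1) holds. Define
$$h=\min\{1,(\ell/m)^{1/(2\beta+1)}\},\qquad a=h^\beta,\qquad q=\lfloor c_0\min(\ell,\sqrt{m\ell})\rfloor .\tag{1}$$
In Case I, $mha^2=\ell$. The construction uses a large constant $C_0$ and the small constant $c_0\le1/6$, which are fixed in Lemmas 7 and 8.

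Fix a subject, a time $t$, and $m'=\max(1,\lfloor m/2\rfloor)$ of the subject's visits. Choose intervals $[0,1]\supset I_0\supset I_1\supset\cdots$ that contain $t$ and have lengths $|I_k|=2^{-k}h$.

*Localization.* In Case I, take an embedding $\Psi:\mathcal M\to\mathbb R^D$ whose coordinates are finite sums of eigenfunctions of $\Delta$. One exists because such sums approximate the inclusion map in $C^1$. With $\tilde\Psi=e^{-\sigma^2\Delta/2}\Psi$, we have $\mathbb E\{\tilde\Psi(Y)\mid X,T\}=\Psi(X(T))$.

Let $Q_0,\dots,Q_{\beta-1}$ be the Legendre polynomials, orthonormal for the uniform distribution on $I_0$. The pilot curve is $\hat x(\tau)=\sum_k\hat c_kQ_k(\tau)$, where $\hat c_k$ is the average of
$$1\{T_j\in I_0\}\,Q_k(T_j)\tilde\Psi(Y_j)/\{hf(T_j)\}$$
over the first $\lfloor m'/2\rfloor$ visits. In Case II, let $\Psi$ be the inclusion and $\hat x=0$. In both cases, set
$$u(\tau)=\{\Psi(X(\tau))-\hat x(\tau)\}/(C_0a),\qquad \tau\in I_0.$$

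*Moments.* For a multi-index $\alpha$ with $1\le|\alpha|\le q$, write $u^\alpha=\prod_bu^{\alpha_b}$ with nonconstant factors. Assign to the factors disjoint blocks of visits not used by the pilot.

- In Case I, each factor has degree one and each block has $\lfloor m'/(2q)\rfloor$ visits. Let $R_b(T,Y)$ be the corresponding coordinate of $\{\tilde\Psi(Y)-\hat x(T)\}/(C_0a)$.
- In Case II, there are at most $m'$ factors, each of degree at most $\lceil q/m'\rceil$, and each block is a single visit. By (M1), $\Delta(x^{\otimes j})=\mathsf C_jx^{\otimes j}$ for a matrix with $\|\mathsf C_j\|\le Cj^2$. With $j=|\alpha_b|$, let $R_b(T,Y)$ be an entry of $C_0^{-j}\exp(-\sigma^2\mathsf C_j/2)Y^{\otimes j}$ corresponding to $\alpha_b$.

In either case $\mathbb E(R_b\mid X,\hat x,T)=u(T)^{\alpha_b}$. Put
$$K_0=\frac{1_{I_0}}{|I_0|f},\qquad K_k=\frac1f\Big(\frac{1_{I_k}}{|I_k|}-\frac{1_{I_{k-1}}}{|I_{k-1}|}\Big),\quad k\ge1,$$
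and let $\hat F_{b,k}$ be the average of $K_k(T_j)R_b(T_j,Y_j)$ over block $b$. We estimate $u(t)^\alpha$ by
$$\hat U_\alpha=\sum_{k_1+k_2+\cdots\le12q}\ \prod_b\hat F_{b,k_b},\qquad \hat U_0=1.\tag{2}$$
Bounding the sum of the resolution levels allows a few factors to be sharply localized in time while the variance stays under control.

*Reconstruction.* Let $J$ be the Jackson density on $[-\pi,\pi]$, proportional to $\{\sin(q_0\zeta/2)/\sin(\zeta/2)\}^4$ with $q_0=\lfloor q/(2D)\rfloor$. It is an even trigonometric polynomial of degree at most $q/D$, and $\int|\zeta|J(\zeta)\,d\zeta\le C/q$. For $u=(\cos\theta_1,\dots,\cos\theta_D)$ and $\vartheta\in[0,\pi]^D$ we can therefore expand
$$\prod_{k=1}^D\{J(\vartheta_k-\theta_k)+J(\vartheta_k+\theta_k)\}=\sum_{|\alpha|\le q}H_\alpha(\vartheta)u^\alpha .\tag{3}$$

Let $\Pi(z)$ be a measurably chosen minimizer of $\|\Psi(x)-z\|$ over $x\in\mathcal M$. Let $\tilde\nu$ be the image of the signed measure $\sum_\alpha\hat U_\alpha H_\alpha(\vartheta)\,d\vartheta$ under
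$$\vartheta\mapsto\Pi\{\hat x(t)+C_0a\cos\vartheta\},$$
where the cosine acts coordinatewise. Since (3) integrates to one for every $u$, the total mass of $\tilde\nu$ is one. Its total variation is at most $W=\sum_\alpha|\hat U_\alpha|\int|H_\alpha|$. We set $\hat\nu=\tilde\nu$ if $W\le n^{1/16}$, and otherwise let $\hat\nu$ be the point mass at $\Pi(\hat x(t))$.

### 2.3. Estimation of Mean and Covariance

For subject $i$ and time $t$, build $\hat\nu^{(1)}_{i,t}$ from the first $m'$ visits. If $m\ge2$, build $\hat\nu^{(2)}_{i,t}$ from the next $m'$ visits. Let $n_1=\lfloor n/2\rfloor$, let $\mathcal T_n=\{0,1/n,\dots,1\}$, and let $\mathcal N_n$ be a $1/n$-net of $\mathcal M$ with $O(n^d)$ points. For $s,t\in\mathcal T_n$ define
$$\hat\mu(t)\in\arg\min_{p\in\mathcal N_n}\sum_{i\le n_1}\int d^2_{\mathcal M}(p,y)\,\hat\nu^{(1)}_{i,t}(dy),$$
$$\hat L_i^{(k)}(t)=\int\mathrm{Log}_{\hat\mu(t)}y\ \hat\nu^{(k)}_{i,t}(dy),\qquad \hat\Gamma(s,t)=\frac1{n-n_1}\sum_{i>n_1}\hat L^{(1)}_i(s)\hat L^{(2)}_i(t)^{\mathrm T}.$$
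At other times, use the nearest grid point.

## 3. ASYMPTOTIC PROPERTIES

Define
$$\rho_{n,m}=\begin{cases}(m\log n)^{-1/2},&m<\log n,\\ m^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)},&m\ge\log n,\end{cases}\qquad\epsilon_{n,m}=\rho_{n,m}+n^{-1/2}.$$
By (1), $a/q\asymp\rho_{n,m}$. Below, the positive constants $c,C,n_0$ may depend on $\mathcal M,\beta,B,\kappa,f,\sigma$ and on any fixed time points, but not on $n$ or $m$. Infima are over all estimators.

**Theorem 1.** *Assume (M0), (T0) and (E0), and fix $t_0\in[0,1]$. Let $n\ge n_0$, and suppose that $m\ge\log n$ or that (M1) holds. Then*
$$c\,\epsilon_{n,m}\le\inf_{\tilde\mu}\sup_{\mathcal P}\mathbb E\,d_{\mathcal M}(\tilde\mu,\mu(t_0))\le\sup_{\mathcal P}\mathbb E\sup_{t}d_{\mathcal M}(\hat\mu(t),\mu(t))\le C\epsilon_{n,m}.$$

Pointwise and uniform losses therefore have the same minimax rate. There are three regimes.

(1) For $m<\log n$, under (M1), the rate is $(m\log n)^{-1/2}$, whatever the smoothness. A bounded number of visits gives $(\log n)^{-1/2}$.

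(2) For $\log n\le m\le m_n^*$, where
$$m_n^*=n^{1+1/(2\beta)}(\log n)^{-1-1/\beta},$$
the rate is $m^{-\beta/(2\beta+1)}(\log n)^{-(\beta+1)/(2\beta+1)}$. The first factor is the usual pointwise rate for smoothing a single curve. The second is the entire benefit of having $n$ subjects.

(3) The rate is $n^{-1/2}$ if and only if $m\gtrsim m_n^*$. For every $\beta$, this takes more visits per subject than there are subjects.

The covariance function has the same rate.

**Theorem 2.** *Under the conditions of Theorem 1, let $m\ge2$ and fix $s_0\ne t_0$ in $[0,1]$. Then*
$$c\,\epsilon_{n,m}\le\inf_{\tilde\Gamma}\sup_{\mathcal P}\mathbb E\|\tilde\Gamma-\Gamma(s_0,t_0)\|_F\le\sup_{\mathcal P}\mathbb E\sup_{s,t}\|\hat\Gamma(s,t)-\Gamma(s,t)\|_F\le C\epsilon_{n,m}.$$

After symmetrizing $\hat\Gamma$, standard perturbation bounds (Bosq, 2000, Lemmas 4.2 and 4.3) give the rate $\epsilon_{n,m}$ for each fixed simple positive eigenvalue, and for its eigenfunction in $L^2$ up to sign. We do not claim optimality for these two targets.

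An estimator may always discard visits. So the lower bounds at $m=\lceil\log n\rceil$ show that, even without (M1), both minimax risks are at least $c/\log n$ when $m<\log n$. We have not determined the exact rate in that case.

The slow rates are worst-case statements, but few subjects are needed to produce them. In the laws that give the term $\rho_{n,m}$, all but a fraction of order $\rho_{n,m}$ of the subjects remain at one known point. Most of the others pass close to a cut point, and the data cannot determine on which side. There is no conflict with Dai et al. (2018) or Chang & Hu (2026), whose assumptions exclude these laws.

## APPENDIX

We write $\rho=\rho_{n,m}$, $\epsilon=\epsilon_{n,m}$ and $g=d^2_{\mathcal M}/2$. Let $\mathcal G(p,x)\subset\mathbb R^{2D}$ be the set of pairs $(v,w)$ of initial and final velocities of minimizing geodesics $[0,1]\to\mathcal M$ from $p$ to $x$. Define
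$$\omega_r(p,x)=r+\operatorname{diam}\bigcup\{\mathcal G(p',x'):d_{\mathcal M}(p,p')\le r,\ d_{\mathcal M}(x,x')\le r\}.$$
This function is upper semicontinuous, symmetric in $(p,x)$, and at most $r+C$. For $p\ne\mu(t)$, put
$$\varphi_{p,t}(x)=\{d^2_{\mathcal M}(p,x)-d^2_{\mathcal M}(\mu(t),x)\}/d_{\mathcal M}(p,\mu(t)).$$
These functions are uniformly bounded.

### Proofs of Main Results

We use the maximal form of Bernstein's inequality (van der Vaart, 1998, Lemma 19.33). Consider at most $n^C$ averages $\bar Z$, each over at least $n/3$ i.i.d. variables with $|Z|\le Cn^{1/8}$ and $\mathbb EZ^2\le Cn^{1/4}(a+\delta)$. Then
$$\mathbb E\max|\bar Z-\mathbb EZ|\le C\{n^{-3/4}\ell(a+\delta)\}^{1/2}+Cn^{-7/8}\ell\le C(\epsilon+\delta).\tag{4}$$
For the last step, the square root is at most $(a+\delta)/\ell+n^{-3/4}\ell^2$, and $a/\ell\le C\rho$.

**Proof of the upper bound in Theorem 1.** Let $\delta_p=d_{\mathcal M}(p,\mu(t))$. By Lemma 3(d), $d_{\mathcal M}(x,y)\le r$ implies
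$$|\varphi_{p,t}(y)-\varphi_{p,t}(x)|\le\Omega_r(x):=2\delta_p^{-1}(r\wedge\delta_p)\,\omega_{r\vee\delta_p}(\mu(t),x).$$
Lemma 5(a) gives $\mathbb E\Omega_r(X(t))\le Cr$. So Lemma 8 applies to $\varphi_{p,t}$ with $\delta=1/n$, uniformly in $p$ and $t$. Define
$$\Xi=\max_{t\in\mathcal T_n}\ \max_{p\in\mathcal N_n\setminus\{\mu(t)\}}\Big|\frac1{n_1}\sum_{i\le n_1}\int\varphi_{p,t}\,d\hat\nu^{(1)}_{i,t}-\mathbb E\varphi_{p,t}(X(t))\Big|.$$
Add and subtract $\varphi_{p,t}(X_i(t))$ in each summand. Lemma 6 controls the latent averages, while Lemma 8 and (4) control the differences. Hence $\mathbb E\Xi\le C\epsilon$.

Fix $t\in\mathcal T_n$ and put $\hat\delta=d_{\mathcal M}(\hat\mu(t),\mu(t))$. Compare the criterion at $\hat\mu(t)$ with its value at a net point within $1/n$ of $\mu(t)$. Since $M(\cdot,t)$ is Lipschitz,
$$\kappa\hat\delta^2\le M(\hat\mu(t),t)-M(\mu(t),t)\le C/n+\Xi(\hat\delta+1/n).$$
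Thus $\hat\delta\le C(\Xi+n^{-1/2})$ at all grid points simultaneously. The curve $\mu$ is Lipschitz by Lemma 6, so the bound extends to $[0,1]$. ∎

**Proof of the upper bound in Theorem 2.** Condition on the first $n_1$ subjects and put $\delta=1/n+\sup_td_{\mathcal M}(\hat\mu(t),\mu(t))$. By Lemma 5(a), Lemma 8 applies to the coordinates of $\mathrm{Log}_{\hat\mu(t)}$ with $\Omega_r=\omega_{r+\delta}(\mu(t),\cdot)$. Also,
$$\|\mathrm{Log}_{\hat\mu(t)}X(t)-L(t)\|\le\omega_\delta(\mu(t),X(t)),$$
and the right side is bounded with mean at most $C\delta$. Therefore $Z^{(k)}(t)=\hat L^{(k)}(t)-L(t)$ satisfies the four bounds of Lemma 8. Write
$$S=\hat L^{(1)}(s)\hat L^{(2)}(t)^{\mathrm T}-L(s)L(t)^{\mathrm T}=Z^{(1)}(s)\hat L^{(2)}(t)^{\mathrm T}+L(s)Z^{(2)}(t)^{\mathrm T}.$$
Then $\|S\|_F\le Cn^{1/8}$ and $\mathbb E\|S\|_F^2\le Cn^{1/4}(a+\delta)$.

The two sets of visits are independent given $X$, and $\mathbb E\{\hat L^{(2)}(t)\mid X\}$ is bounded. It follows that $\|\mathbb ES\|_F\le C(\rho+\delta)$. By (4) and Lemma 6, the conditional expectation of the largest error on $\mathcal T_n^2$ is at most $C(\epsilon+\delta)$. Finally, $\mathbb E\delta\le C\epsilon$ by Theorem 1, and $\Gamma$ is Lipschitz by Lemma 6. ∎

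**Proof of the lower bounds in Theorems 1 and 2.** By Le Cam's two-point method, it suffices to find two laws in $\mathcal P$ whose targets differ by the claimed amount and whose data distributions have total variation distance bounded away from one. For Theorem 1, take any $s_0\ne t_0$.

*The parametric term.* Let $\gamma$ be a unit-speed geodesic and $r_*$ a small constant. Let $X\equiv\gamma(r_*)$ with probability $\theta$, and $X\equiv\gamma(0)$ otherwise. By Lemma 3(c), (P2) holds with $\mu\equiv\gamma(\theta r_*)$. Moreover $\|\Gamma(s,t)\|_F=\theta(1-\theta)r_*^2$. The choices $\theta=1/4$ and $\theta=1/4+n^{-1/2}$ separate both targets by order $n^{-1/2}$. The Kullback–Leibler divergence of the samples is bounded, even if the curves are observed.

It remains to obtain the term $\rho$. In the rest of this proof, $q$ denotes a new degree.

*Step 1: paths near a cut point.* Take $p_0,x_0,e,v_\pm$ from Lemma 9. Choose a small $z\in T_{x_0}\mathcal M$ in Case I, or a small $A_*\in\mathfrak g$ in Case II, so that
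$$x_*=\mathrm{Exp}_{x_0}\{(s_0-t_0)z\}\quad\text{or}\quad x_*=e^{(s_0-t_0)A_*}x_0$$
is neither $p_0$ nor a cut point of $p_0$. This is possible because the cut locus has empty interior. The logarithm is continuous at $(p_0,x_*)$, and $v_*=\mathrm{Log}_{p_0}x_*\ne0$.

Fix a small $\chi>0$ and let $b_0$ be the corresponding constant in Lemma 9. Let $U$ have a fixed smooth density supported in the ball of radius $b_0/4$ in $T_{x_0}\mathcal M$. A number $r\asymp\rho$ is specified in Step 2.

In Case I, let $\psi$ be smooth and supported in $[-1,1]$, with $|\psi|\le\psi(0)=1$. For $|\theta|\le c_1a$ define
$$X^\theta(\tau)=\mathrm{Exp}_{x_0}\{\theta\psi((\tau-t_0)/h)e+(\tau-t_0)z+rU\}.$$
Since $a=h^\beta$, (P1) holds when $c_1$ and $z$ are small.

In Case II, choose $A\in\mathfrak g$ such that $\|Ax_0-e\|\le b_0/4$ and $\theta\mapsto e^{\theta A}$ is periodic, with period $\Theta$. Such an $A$ exists because $\mathfrak gx_0=T_{x_0}\mathcal M$ and rational directions are dense in the Lie algebra of a torus. For $\theta\in\mathbb R/\Theta\mathbb Z$ define
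$$X^\theta(\tau)=e^{(\tau-t_0)A_*}e^{\theta A}\mathrm{Exp}_{x_0}(rU).$$
Here (P1) holds when $A_*$ is small.

In both cases Lemma 5(b) gives, for all $\theta,\tau,p$ and $\delta>0$,
$$\mathbb E\,\omega_\delta(p,X^\theta(\tau))\le C\delta/r.\tag{5}$$
In Case II we also use the invariance of $\omega_\delta$ under $G$.

*Step 2: matching moments.* Let $C_2$ be a large constant.

- In Case I, let $\mathcal V$ be the polynomials of degree at most $q=\lceil C_2\ell\rceil$ on $[-c_1a,c_1a]$, and put $r=\chi c_1a/(3q)$.
- In Case II, let $\mathcal V$ be the $\Theta$-periodic trigonometric polynomials of degree at most $q=\lceil C_2\sqrt{m\ell}\rceil$, and put $r=\chi\Theta/(4\pi q)$.

Then $r\asymp\rho$, so $r\to0$ uniformly in $m$. Bernstein's inequality for derivatives gives $|Q(r)-Q(-r)|\le\chi\|Q\|_\infty$ on $\mathcal V$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\varsigma$ of total variation at most $\chi$ with $\int Q\,d\varsigma=Q(r)-Q(-r)$ on $\mathcal V$. Its positive and negative parts $\varsigma^+$ and $\varsigma^-$ have equal mass.

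Normalize $\delta_r+\varsigma^-$ and $\delta_{-r}+\varsigma^+$ to probability measures $\pi_+$ and $\pi_-$. They agree on $\mathcal V$, and $\pi_\pm(\{\pm r\})\ge1-\chi$. Put $\varpi=\eta r$, with a small constant $\eta$. Under $P_\pm$, let $X\equiv p_0$ with probability $1-\varpi$. Otherwise let $X=X^\theta$, with $\theta\sim\pi_\pm$ independent of $U$.

*Step 3: the laws belong to $\mathcal P$.* Fix a sign and a time $\tau$, and let $\nu$ be the law of $X^\theta(\tau)$. Let $\mu$ minimize
$$F(p)=(1-\varpi)g(p,p_0)+\varpi\int g(p,x)\,\nu(dx).$$
The inequality $F(\mu)\le F(p_0)$ gives $d_{\mathcal M}(\mu,p_0)\le C\varpi$. Lemma 5(a) gives
$$(1-\varpi)\mathrm{Log}_\mu p_0+\varpi\int\mathrm{Log}_\mu x\ \nu(dx)=0.\tag{6}$$
Apply Lemma 3(c) to the first term of $F$, and Lemma 3(d) with (5) to the second. The linear terms cancel by (6), leaving
$$F(p)-F(\mu)\ge\{(1-\varpi)/4-C\eta\}\,d^2_{\mathcal M}(p,\mu)\ge d^2_{\mathcal M}(p,\mu)/8$$
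for small $\eta$. Since $M=2F$, (P2) follows. We also take $\eta$ small enough that $d_{\mathcal M}(\mu,p_0)\le b_0r$.

*Step 4: separation.* For large $n$, $\|X^{\pm r}(t_0)-x_0\mp re\|\le b_0r$, and $X^{\pm r}(s_0)\to x_*$ uniformly in $U$. Lemma 9, equation (6) and $\mathrm{Log}_\mu p_0=p_0-\mu+O(\varpi^2)$ give
$$\mu_\pm(t_0)=p_0+\varpi\{v_\pm+O(\chi)+o(1)\},\qquad\Gamma_\pm(s_0,t_0)=\varpi\{v_*v_\pm^{\mathrm T}+O(\chi)+o(1)\}.$$
The constants in $O(\chi)$ depend only on $\mathcal M$. Since $v_+\ne v_-$ and $v_*\ne0$, a small $\chi$ separates both targets by at least $c\rho$.

*Step 5: the data distributions are close.* Condition on $U$ and on the times of a subject following $X^\theta$. The density of its responses is
$$\mathcal L(\theta)=\bigotimes_{j=1}^m\Phi_\sigma(X^\theta(T_j),\cdot)\in L^1(\mathcal M^m).$$

In Case I, let $N$ count the times within $h$ of $t_0$. Only these factors depend on $\theta$. For small $c_1$ and $z$, Lemma 10(a) shows that $\mathcal L$ is holomorphic on a neighborhood of $|\theta|\le2c_1a$, with norm at most $\exp(CNa^2)$. By Cauchy's estimates, its Taylor polynomial of degree $q$ has error at most $2^{-q}\exp(CNa^2)$ on $[-c_1a,c_1a]$. That polynomial has the same integral under $\pi_+$ and $\pi_-$. Since $N$ is binomial with mean at most $Cmh$, and $a\le1$,
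$$\mathbb E\Big\|\int\mathcal L\,d(\pi_+-\pi_-)\Big\|_1\le2^{1-q}\exp(Cmha^2)=2^{1-q}n^C\le n^{-2}$$
for large $C_2$.

In Case II, Lemma 10(b) and the invariance of $\Phi_\sigma$ under $G$ show that $\mathcal L$ is entire and periodic, with norm at most $\exp\{Cm(\operatorname{Im}\theta)^2\}$. Shifting the contour of integration bounds the norm of its $k$th Fourier coefficient by
$$\inf_{y\ge0}\exp(Cmy^2-2\pi|k|y/\Theta)=\exp(-ck^2/m).$$
Hence $\|\int\mathcal L\,d(\pi_+-\pi_-)\|_1\le2\sum_{|k|>q}e^{-ck^2/m}\le n^{-2}$ for large $C_2$, because $m<\ell$.

Summing over subjects, the two data distributions are within $1/n$ in total variation. ∎

### Technical Lemmas

The constants in Lemmas 3 and 5 depend only on $\mathcal M$.

**Lemma 3.** *Let $(v,w)\in\mathcal G(p,x)$ and $(v',w')\in\mathcal G(p',x')$.*

*(a) $g(p',x')\le g(p,x)-\langle v,p'-p\rangle+\langle w,x'-x\rangle+C(\|p'-p\|^2+\|x'-x\|^2)$.*

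*(b) $\|w'-w\|\le C(\|v'-v\|+\|p'-p\|)$.*

*(c) There is $r_0>0$ such that, if $d_{\mathcal M}(p,x)\le r_0$, then for all $p'$,*
$$g(p',x)\ge g(p,x)-\langle v,p'-p\rangle+d^2_{\mathcal M}(p,p')/4.$$

*(d) If $d_{\mathcal M}(p,p')\le\delta$ and $d_{\mathcal M}(x,x')\le r$, then*
$$|g(p',x)-g(p,x)+\langle v,p'-p\rangle|\le\delta\,\omega_\delta(p,x),$$
$$|g(p',x')-g(p,x')-g(p',x)+g(p,x)|\le(r\wedge\delta)\,\omega_{r\vee\delta}(p,x).$$

*Proof.* (a) By compactness it suffices to treat small displacements. Let $\gamma$ be the geodesic belonging to $(v,w)$. Project the curve $\gamma(s)+(1-s)(p'-p)+s(x'-x)$ onto $\mathcal M$. Its energy bounds $g(p',x')$ from above. As a function of the two displacements, this energy has value $g(p,x)$ and gradient $(-v,w)$ at zero, and its second derivatives are uniformly bounded.

(b) The geodesic flow is Lipschitz on compact subsets of the tangent bundle.

(c) Put $\delta=d_{\mathcal M}(p,p')$. Choose a small $r'$ such that the Hessian of $g(\cdot,x)$ is at least $3/4$ within distance $2r'$ of $x$, and take $r_0\le r'/8$. For $\delta\le r'$, Taylor's formula and $\|\mathrm{Log}_pp'-(p'-p)\|\le C\delta^2$ give the claim when $r_0$ is small. For $\delta>r'$, use $g(p',x)\ge(\delta-r_0)^2/2\ge r_0^2/2+r_0\delta+\delta^2/4$.

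(d) Let $\gamma$ be a minimizing geodesic from $p$ to $p'$. The function $g(\gamma(s),x)$ is Lipschitz. By (a), its derivative is $-\langle\mathrm{Log}_{\gamma(s)}x,\dot\gamma(s)\rangle$ wherever it exists. Integration gives the first bound. Subtracting the integrals for $x$ and $x'$ gives the second bound with factor $\delta$, and symmetry gives it with factor $r$. ∎

The next lemma bounds the oscillation in both arguments by second differences in one argument.

**Lemma 4.** *For each $\Lambda\ge1$ there are $R,C,r_1>0$ with the following property. Let $0<r\le r_1$. Let $e_1,\dots,e_d\in T_p\mathcal M$ satisfy $\|e_k\|\le\Lambda$ and $\max_k|\langle z,e_k\rangle|\ge\|z\|/\Lambda$ for all $z\in T_p\mathcal M$. Let $p_k^\pm\in\mathcal M$ satisfy $\|p^\pm_k-p\mp Rre_k\|\le\Lambda R^2r^2$. Then for all $x$,*
$$\omega_r(p,x)\le C(Cr+\Sigma/r),\qquad\Sigma=\sum_{k=1}^d\{2g(p,x)-g(p_k^+,x)-g(p_k^-,x)\}.$$

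*Proof.* Take $(v,w)\in\mathcal G(p,x)$ and $(v',w')\in\mathcal G(p',x')$, with $p',x'$ within $r$ of $p,x$. Put $z=v'-v$. Let $\bar p$ be any of the points $p_k^\pm$, and let $C_R$ denote constants that may depend on $R$. Lemma 3(a) gives
$$g(\bar p,x)\le g(p,x)-\langle v,\bar p-p\rangle+C_Rr^2.\tag{7}$$
Now apply Lemma 3(a) from $(p,x)$ to $(p',x')$, and then from $(p',x')$ to $(\bar p,x)$:
$$g(\bar p,x)\le g(p,x)-\langle v,\bar p-p\rangle-\langle z,\bar p-p'\rangle+\langle w'-w,x-x'\rangle+C_Rr^2.$$
By Lemma 3(b), with $C_3$ independent of $R$,
$$g(\bar p,x)\le g(p,x)-\langle v,\bar p-p\rangle-\langle z,\bar p-p\rangle+C_3r\|z\|+C_Rr^2.\tag{8}$$

The vector $z$ is within $Cr$ of $T_p\mathcal M$. So one of the $2d$ points satisfies $\langle z,\bar p-p\rangle\ge Rr\|z\|/\Lambda-C_Rr^2$. Use (8) for that point and (7) for the others, and add. The terms containing $v$ cancel up to $C_Rr^2$, so
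$$\Sigma\ge(R/\Lambda-C_3)\,r\|z\|-C_Rr^2.$$
With $R=\Lambda(C_3+1)$ we obtain $\|v'-v\|\le\Sigma/r+C_Rr$. The right side does not depend on $(p',x',v')$. Lemma 3(b) and the triangle inequality complete the proof. ∎

**Lemma 5.** *(a) If $\mu$ is a Fréchet mean of a random point $V\in\mathcal M$, then $\mathbb E\,\mathrm{Log}_\mu V=0$ and*
$$\mathbb E\,\omega_r(\mu,V)\le Cr\quad\text{for all }r>0.$$
*(b) There is $r_2>0$ with the following property. If $V\in T_{x_0}\mathcal M$ has a smooth density $f_V$ supported in the ball of radius $r_2$ about zero, then for all $p$ and $r>0$,*
$$\mathbb E\,\omega_r(p,\mathrm{Exp}_{x_0}V)\le Cr(1+\|\nabla f_V\|_1).$$

*Proof.* The bounds are trivial unless $r$ is small.

(a) Minimality and Lemma 3(a) give $\langle\mathbb E\,\mathrm{Log}_\mu V,p-\mu\rangle\le C\|p-\mu\|^2$ for all $p$. Letting $p\to\mu$ from every direction proves the first claim. For the second, use Lemma 4 with an orthonormal basis and $p_k^\pm=\mathrm{Exp}_\mu(\pm Rre_k)$. Minimality gives $\mathbb E\Sigma\le0$.

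(b) Use Lemma 4 with the two arguments exchanged, at the points $\mathrm{Exp}_{x_0}(V\pm\xi)$. Here $\xi$ runs through $Rr$ times an orthonormal basis. For small $r_2$, the hypotheses hold with a fixed $\Lambda$. The function $F(y)=g(p,\mathrm{Exp}_{x_0}y)$ is Lipschitz on bounded sets, and
$$\mathbb E\{2F(V)-F(V+\xi)-F(V-\xi)\}=\int\{F(y+\xi)-F(y)\}\{f_V(y+\xi)-f_V(y)\}\,dy.$$
The right side is at most $Cr^2\|\nabla f_V\|_1$. ∎

**Lemma 6.** *Uniformly over $\mathcal P$, the functions $\mu$ and $\Gamma$ are Lipschitz. Let $\mathcal F$ be any finite collection of the maps $X\mapsto\varphi_{p,t}(X(t))$ and the entries of $X\mapsto L(s)L(t)^{\mathrm T}$. Then, with $C$ independent of $\mathcal F$,*
$$\mathbb E\max_{F\in\mathcal F}\Big|\frac1n\sum_{i=1}^nF(X_i)-\mathbb EF(X)\Big|\le Cn^{-1/2}.$$

*Proof.* Put $\delta=d_{\mathcal M}(\mu(s),\mu(t))$ and $r=B|s-t|$. By (P2), Lemma 3(d) and Lemma 5(a),
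$$2\kappa\delta^2\le M(\mu(s),t)-M(\mu(t),t)+M(\mu(t),s)-M(\mu(s),s)\le Cr\delta.$$
So $\mu$ is Lipschitz. Consequently, if $|t-s|\le\eta\le1$, then
$$\|L(t)-L(s)\|\le\Omega_s:=\omega_{C\eta}(\mu(s),X(s)),\qquad\mathbb E\Omega_s+\mathbb E\Omega_s^2\le C\eta.$$
Thus $\Gamma$ is Lipschitz. Letting $s$ range over an $\eta$-grid also covers the products of entries of $L$ by $C\eta^{-2}$ brackets of $L^2$-size $C\sqrt\eta$.

Next let $\delta_p=d_{\mathcal M}(p,\mu(t))$. If $\delta_p\le\eta$, then Lemma 3(d) puts $\varphi_{p,t}(X(t))$ within $C\Omega_s$ of $-2\langle L(s),e\rangle$. Here $s$ is a grid point and $e$ belongs to an $\eta$-net of the unit ball. On the set where $\delta_p\ge\eta$, the map $(p,t)\mapsto\varphi_{p,t}(X(t))$ is Lipschitz with constant $C/\eta$.

The whole class therefore has at most $C\eta^{-C}$ brackets of size $C\sqrt\eta$, and a bounded envelope. The bracketing maximal inequality (van der Vaart, 1998, Corollary 19.35) gives the result. ∎

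**Lemma 7.** *Let $\mathcal E$ be the event $\sup_{I_0}\|u\|+h\sup_{I_0}\|u'\|\le1$. For large $C_0$, $\Pr(\mathcal E^c\mid X)\le n^{-2}$. On $\mathcal E$, for $|\alpha|\le q$,*
$$|\mathbb E(\hat U_\alpha\mid X,\hat x)-u(t)^\alpha|\le(7/64)^q,\qquad\mathbb E(\hat U_\alpha^2\mid X,\hat x)\le n^{Cc_0},$$
*where $C$ does not depend on $c_0$.*

*Proof.* In Case II, $\mathcal E$ always holds for large $C_0$. In Case I, Bernstein's inequality shows that, with conditional probability at least $1-n^{-2}$, every $\hat c_k$ is within
$$C\{\sqrt{\ell/(mh)}+\ell/(mh)\}\le Ca$$
of its conditional mean. The mean of $\hat x$ is the projection of $\Psi\circ X$ on polynomials of degree below $\beta$. By Taylor's formula, its error is at most $Ch^\beta$, and the error in its derivative is at most $Ch^{\beta-1}$. Since $|Q_k|+h|Q_k'|\le C$ on $I_0$, the first claim follows.

Now condition on $(X,\hat x)$ in $\mathcal E$. The blocks are independent. The means $F_{b,k}=\mathbb E\hat F_{b,k}$ are successive differences of averages of $u^{\alpha_b}$ over the intervals $I_k$. Hence
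$$\sum_kF_{b,k}=u(t)^{\alpha_b},\qquad|F_{b,k}|\le2^{1-k}|\alpha_b|.$$
The terms omitted in (2) contribute at most
$$2^{-6q}\prod_b\sum_k2^{k/2}|F_{b,k}|\le2^{-6q}\prod_b7|\alpha_b|\le(7/64)^q.$$

For the second moment, note that $\mathbb EK_k(T)^2\le C2^k/h$. In Case I, $|R_b|\le C/a$ on $I_0$, and each block has at least $m/(12q)$ visits. Thus
$$\mathbb E\hat F_{b,k}^2\le4+C2^kq/(mha^2)\le C2^k.$$
In Case II, $|R_b|\le\exp(C|\alpha_b|^2)$. In both cases, therefore, $\mathbb E\hat F^2_{b,k}\le2^k\exp(C|\alpha_b|^2)$. Moreover,
$$\sum_b|\alpha_b|^2\le q+q^2/m'\le4c_0\ell.$$
The sum (2) has at most $2^{13q}$ terms, each with $L^2$-norm at most $2^{6q}e^{Cc_0\ell}$. Since $q\le c_0\ell$, the bound follows. ∎

**Lemma 8.** *Let $c_0$ be sufficiently small and $\delta\ge1/n$. Suppose that $|\varphi|\le C$ and that $|\varphi(y)-\varphi(x)|\le\Omega_r(x)$ whenever $d_{\mathcal M}(x,y)\le r$, where $\mathbb E\Omega_r(X(t))\le C(r+\delta)$ for all $r>0$. Then $Z=\int\varphi\,d\hat\nu-\varphi(X(t))$ satisfies*
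$$|Z|\le Cn^{1/16},\qquad\mathbb EZ^2\le Cn^{1/8}(a+\delta),\qquad|\mathbb E(Z\mid X)|\le C,\qquad\mathbb E|\mathbb E(Z\mid X)|\le C(\rho+\delta).$$

*Proof.* We may take $\Omega_r$ bounded. As $\hat\nu$ has mass one, $Z=\int\{\varphi-\varphi(X(t))\}\,d\hat\nu$. This gives the first bound.

The embedding $\Psi$ is bi-Lipschitz, so $d_{\mathcal M}(\Pi(z),x)\le C\|z-\Psi(x)\|$. On $\mathcal E$, both $\tilde\nu$ and $\hat\nu$ are therefore supported within $Ca$ of $X(t)$. Thus $|Z|\le n^{1/16}\Omega_{Ca}(X(t))$ on $\mathcal E$. Together with $\Pr(\mathcal E^c\mid X)\le n^{-2}$, this gives the second bound.

Each factor in (3) is a combination of the Chebyshev polynomials of degrees $j\le q/D$. The coefficient for $j=0$ is $1/\pi$, and the others are bounded by $2/\pi$. The absolute monomial coefficients of the $j$th Chebyshev polynomial sum to at most $3^j$. Hence
$$\sum_\alpha\int|H_\alpha|\le3^{q+D}.$$
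By Lemma 7, we can fix $c_0$ so that $\mathbb E(W^2\mid X,\hat x)\le n^{1/32}$ on $\mathcal E$ for large $n$.

On $\mathcal E$, write $u(t)=\cos\theta$. Let $\zeta$ have independent coordinates with density $J$, independently of everything else. If each $\hat U_\alpha$ were replaced by $u(t)^\alpha$, the measure $\tilde\nu$ would be the conditional law of
$$X^*=\Pi\{\hat x(t)+C_0a\cos(\theta+\zeta)\},\qquad\text{where}\quad d_{\mathcal M}(X^*,X(t))\le Ca\|\zeta\|.$$
The bias of the moment estimates changes this measure by at most $3^{q+D}(7/64)^q$ in total variation. Truncation changes the conditional mean measure by at most
$$2\mathbb E(W1\{W>n^{1/16}\}\mid X,\hat x)\le2n^{-1/32}.$$
Both quantities are at most $C/q$. Including the contribution of $\mathcal E^c$,
$$|\mathbb E(Z\mid X)|\le\mathbb E_\zeta\,\Omega_{Ca\|\zeta\|}(X(t))+Cq^{-1}\Omega_{Ca}(X(t))+C/n.$$
This is bounded. Since $\zeta$ is independent of $X$ and $\mathbb E\|\zeta\|\le C/q$, its expectation is at most $C(a/q+\delta)\le C(\rho+\delta)$. ∎

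**Lemma 9.** *For any $p_0\in\mathcal M$ there are a point $x_0$, a unit vector $e\in T_{x_0}\mathcal M$ and vectors $v_+\ne v_-$ with the following property. For each $\chi>0$ there is $b_0\in(0,1)$ such that*
$$0<r\le b_0,\quad d_{\mathcal M}(p,p_0)\le b_0r,\quad\|x-x_0\mp re\|\le b_0r\quad\Longrightarrow\quad\|\mathrm{Log}_px-v_\pm\|\le\chi.$$

*Proof.* Let $x_0$ be a point farthest from $p_0$. If $\mathcal G(p_0,x_0)$ had only one element, then $\omega_r(p_0,x_0)\to0$ as $r\to0$. Lemma 3(d), with the arguments exchanged, would then give $g(p_0,\cdot)$ a nonzero gradient at its maximum. So the compact set $\mathcal W$ of final velocities has at least two elements.

The support function of $\mathcal W$ is differentiable almost everywhere. We can therefore choose $e$ so that $\langle\cdot,e\rangle$ has a unique minimizer $w_+$ and a unique maximizer $w_-$ on $\mathcal W$. These are distinct, and so are the corresponding initial velocities $v_\pm$.

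For $(v,w)\in\mathcal G(p,x)$ and $(v_0,w_0)\in\mathcal G(p_0,x_0)$, apply Lemma 3(a) in both directions and add:
$$0\le\langle v-v_0,p-p_0\rangle+\langle w_0-w,x-x_0\rangle+C(\|p-p_0\|^2+\|x-x_0\|^2).$$
Consider any sequence with $r\to0$, $p=p_0+o(r)$ and $x=x_0\pm re+o(r)$. Every limit point of $(v,w)$ lies in $\mathcal G(p_0,x_0)$. After division by $r$, the inequality shows that its second component minimizes $\pm\langle\cdot,e\rangle$ on $\mathcal W$. The limit is therefore $(v_\pm,w_\pm)$, which proves the claim. ∎

**Lemma 10.** *(a) Let $e\in T_{x_0}\mathcal M$ be a unit vector. For all sufficiently small $y\in T_{x_0}\mathcal M$, the $L^1(\mathcal M)$-valued map $F(\zeta)=\Phi_\sigma(\mathrm{Exp}_{x_0}(y+\zeta e),\cdot)$ extends holomorphically to a fixed complex disc about zero. On that disc,*
$$\|F(\zeta)\|_1\le\exp\{C(\operatorname{Im}\zeta)^2\}.\tag{9}$$
*(b) Under (M1), for fixed $A\in\mathfrak g$, the map $F(\zeta)=\Phi_\sigma(e^{\zeta A}x,\cdot)$ extends to an entire function satisfying (9), uniformly in $x$.*

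*Proof.* Write $\Phi_\sigma(x,x')=\sum_ke^{-\sigma^2\Lambda_k/2}E_k(x)E_k(x')$, where $-\Delta E_k=\Lambda_kE_k$ and the $E_k$ are orthonormal.

(a) On a compact real-analytic manifold, all $E_k$ extend holomorphically to one complex neighborhood, on which $|E_k|\le C\exp(C\sqrt{\Lambda_k})$ (Donnelly & Fefferman, 1988; Zelditch, 2012). Summing the series gives a bounded holomorphic extension of $F$.

For real $\theta$ and $s$ in a smaller range,
$$F(\theta+is)=F(\theta)+isF'(\theta)+O(s^2)\quad\text{in }L^2.$$
Here $F'(\theta)$ is real and bounded in $L^2$, and $F(\theta)$ is a probability density bounded below by a positive constant. Since
$$|F+isF'|\le F+s^2(F')^2/(2F),$$
we obtain $\|F(\theta+is)\|_1\le1+Cs^2$.

(b) For real $\theta$, invariance gives $F(\theta)=e^{-\theta\partial_A}\Phi_\sigma(x,\cdot)$. The operator $\partial_A$ is skew-adjoint and preserves each eigenspace. Its norm on the eigenspace of $\Lambda_k$ is at most $C\sqrt{\Lambda_k}$, because $|\partial_A\varphi|\le C\|\nabla\varphi\|$. So $F$ extends to an entire $L^2$-valued function, with
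$$\|F(\theta+is)\|_2^2\le\sum_k\exp(2C|s|\sqrt{\Lambda_k}-\sigma^2\Lambda_k)E_k(x)^2\le e^{C's^2}\Phi_\sigma(x,x).$$
This proves (9) for $|s|\ge1$. For $|s|\le1$, use the expansion in part (a). ∎

## REFERENCES

Bosq, D. (2000). *Linear Processes in Function Spaces*. Springer.

Cai, T. T. & Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* **39**, 1012–1041.

Cai, T. T. & Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Annals of Statistics* **39**, 2330–2355.

Chang, X. & Hu, Q. (2026). Manifold-valued functional data analysis: estimation and minimax rates. arXiv:2612.00697.

Dai, X., Lin, Z. & Müller, H.-G. (2018). Modeling longitudinal data on Riemannian manifolds. arXiv:1812.04774.

Donnelly, H. & Fefferman, C. (1988). Nodal sets of eigenfunctions on Riemannian manifolds. *Inventiones Mathematicae* **93**, 161–183.

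Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Annals of Statistics* **19**, 1257–1272.

Han, Y., Jiao, J. & Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. *Conference on Learning Theory*.

Kim, P. T. & Koo, J.-Y. (2002). Optimal spherical deconvolution. *Journal of Multivariate Analysis* **80**, 21–42.

Le, H. & Barden, D. (2014). On the measure of the cut locus of a Fréchet mean. *Bulletin of the London Mathematical Society* **46**, 698–708.

Lepski, O., Nemirovski, A. & Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* **113**, 221–253.

Lytchak, A. & Huckemann, S. F. (2025). Zero probability of the cut locus of a Fréchet mean on a Riemannian manifold. arXiv:2508.00747.

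Schötz, C. (2019). Convergence rates for the generalized Fréchet mean via the quadruple inequality. *Electronic Journal of Statistics* **13**, 4280–4345.

Shao, L., Lin, Z. & Yao, F. (2022). Intrinsic Riemannian functional data analysis for sparse longitudinal observations. *Annals of Statistics* **50**, 1696–1721.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady* **4**, 240–243.

Tian, K., Kong, W. & Valiant, G. (2017). Learning populations of parameters. *Advances in Neural Information Processing Systems* **30**.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vinayak, R. K., Kong, W., Valiant, G. & Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *International Conference on Machine Learning*.

Yao, F., Müller, H.-G. & Wang, J.-L. (2005). Functional data analysis for sparse longitudinal data. *Journal of the American Statistical Association* **100**, 577–590.

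Zelditch, S. (2012). Pluri-potential theory on Grauert tubes of real analytic Riemannian manifolds, I. In *Spectral Geometry*, Proceedings of Symposia in Pure Mathematics **84**, 299–339.

Zhang, X. & Wang, J.-L. (2016). From sparse to dense functional data and beyond. *Annals of Statistics* **44**, 2281–2321.
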